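# Exact Dense Attention Needs Quadratically Many Connections in Any Narrow Sparse Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse transformers for whole slide images use $O(n)$ attention connections per layer on $n$ patches, and are justified by universal approximation theorems. We ask how many such layers it takes to recover full attention, and answer this for exact computation without any hardness assumption. A sparse transformer with width $w$, $H$ heads and $sn$ connections per layer needs at least $(n-1)/(Hs+8w^2)$ layers to reproduce one softmax head on a set of positive measure. Its patch-wise maps may be arbitrary piecewise Lipschitz functions, and its pattern may be random or depend on the input. With piecewise $C^3$ maps, reproducing only the slide score of a generic dense classifier with $T$ heads in total needs $T(n-T-1)/(Hs+21w^4)$ layers. For fixed patterns and ReLU maps of bounded size, the first bound also holds at constant uniform error, for a target whose weights depend on the size bound. Finally, we classify the positive analytic attention kernels that a constant-width sparse network can compute exactly with $O(n^{2-\delta})$ connections: they are the ratios of two finite-rank kernels.

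## 1 Introduction

A whole slide image (WSI) is usually classified by cutting it into thousands of patches, embedding each patch, and pooling the embeddings. This is multiple instance learning (MIL). Self-attention lets the pooling use interactions between patches, but each head computes $n^2$ scores on $n$ patches.

A common remedy is to let each patch attend to only a few others and to rely on depth for the rest. Yun et al. [2] showed that sparse patterns can retain universal approximation. Zaheer et al. [3] showed that this has a price: assuming the Orthogonal Vectors Conjecture, a task solved by one dense layer takes $n^{1-o(1)}$ sparse layers. Jafarinia et al. [1] introduced Snuffy, which combines data-dependent and random global patches. They argue that about $n\log 2/\lambda_r$ layers, with $\lambda_r$ random patches each, suffice for the pattern to meet the conditions of [2]. They also point to the gap between this depth and the few layers used in practice.

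These results leave a basic question open. Can some pattern, perhaps random or adapted to the slide, recover full attention with far fewer connections in total? Communication bounds rule out patterns with a narrow bottleneck, but expanders and data-dependent patterns need not have one. Conditional bounds do not apply once the patch-wise networks may be arbitrarily large, as they are in universal approximation theorems.

We show that for exact computation by narrow networks the answer is no. The derivatives of a sparse network at one input are polynomials in a short list of numbers, and the length of that list does not depend on the size of the patch-wise networks. The derivatives of dense attention are too independent to come from such a list.

Our contributions are the following.

- **One dense head.** With piecewise Lipschitz maps, exact softmax attention needs $\Omega(n^2/w^2)$ connections at width $w$, whatever the pattern (Theorem 1). This is tight for general message passing when $w\le\sqrt{n/\log n}$. With bounded width and $\lambda$ global patches per layer, Snuffy needs $\Omega(n/\lambda)$ layers, and no pattern of the same density does better.
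- **Deep classifiers.** With piecewise $C^3$ maps, the bound holds for the slide score alone and adds up over the layers and heads of a generic dense model (Theorem 2). For narrow networks, depth must make up for sparsity one for one.
- **Constant error.** For fixed patterns and any size bound on ReLU maps, some one-head dense transformer stays at uniform distance at least $1/2$ from every sparse transformer that violates the first bound (Theorem 3).
- **All analytic kernels.** A positive analytic kernel has an exact, truly subquadratic sparse implementation of constant width if and only if it is a ratio of finite-rank kernels (Theorem 4).

The bounds are asymptotic, and are informative when the width is small compared with $n$. They do not rule out approximating a given dense model to a given tolerance.

## 2 Related Work

**Expressivity of sparse transformers.** Universal approximation is proved in [2, 3]. Cheng et al. [4] show that connectivity of the pattern suffices in $L^p$. In these results the networks grow as the error shrinks. Lower bounds for particular sparse mechanisms are known for windows with global tokens [5], block selection [6] and top-$k$ selection [7]. To our knowledge, no earlier unconditional bound is quadratic for all patterns and all depths with unrestricted patch-wise Lipschitz maps.

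**Hardness of attention.** Under the Strong Exponential Time Hypothesis, attention needs nearly quadratic time in several regimes [8, 9]; see also [10]. Alman et al. [11] classify kernels for approximate computation under the same hypothesis. Saha et al. [12] study many layers and heads, and prove lower bounds for circuits with arithmetic, exponential and logarithm gates. Exact computation of transformers is also studied in [13]. Our bounds concern real inputs and allow arbitrary piecewise regular gates. They are counterparts of the conditional bounds, and do not imply them.

**Algebraic lower bounds.** Our tools have classical origins. Counting derivatives goes back to Hilbert's thirteenth problem, and Abelson [14] used derivatives to bound communication. Transcendence degree is a standard lower bound for circuits [15]. The monomial count in Theorem 4(a) is due to Shoup and Smolensky [16]; see also [17]. Theorem 4(b) uses the idea of evaluating many polynomials by rectangular matrix multiplication, as in [18, 19].

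## 3 Background

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$. A set is *non-null* if it has positive outer Lebesgue measure. A map on $\mathbb R^a$ is *piecewise Lipschitz* if $\mathbb R^a$ is a countable union of sets, on each of which it agrees with a Lipschitz map defined on all of $\mathbb R^a$. *Piecewise $C^3$* is defined in the same way and is a stronger condition. Both classes contain all finite networks built from ReLU, GELU, softmax, normalization, thresholds and rounding.

We use three standard facts.

- **(F1)** Any $N>\mu$ rational functions of $\mu$ variables satisfy a nonzero polynomial relation.
- **(F2)** A real-analytic function on a connected open set that vanishes on a non-null set vanishes identically.
- **(F3)** Locally Lipschitz functions are differentiable almost everywhere. If two of them agree on a measurable set, their derivatives agree almost everywhere on it [20].

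### 3.2 MIL Formulation

A bag is a tuple $z=(z_1,\dots,z_n)$ of patch embeddings in $\mathbb R^d$. A model produces one output per patch, or one score for the slide.

For a patch-level target, let $z_i=(q_i,k_i,v_i)$ with $v_i\in\mathbb R$. Attention with a positive kernel $K$ is

$$\mathrm{Att}_K(z)_i=\frac1{Z_i}\sum_{j=1}^nK(q_i,k_j)\,v_j,\qquad Z_i=\sum_{j=1}^nK(q_i,k_j).$$

We write $\mathrm{Att}$ for softmax attention, where $K(q,k)=e^{\langle q,k\rangle}$ and $q,k\in\mathbb R^D$ with $D\ge1$. For every kernel,

$$K(q_i,k_j)=Z_i\,\frac{\partial\,\mathrm{Att}_K(z)_i}{\partial v_j}.\tag{1}$$

For a slide-level target, take a dense transformer with $L_0$ layers and $H_0$ heads per layer. Starting from $x_i=z_i$, each layer applies

$$x_i\leftarrow x_i+\sum_{h=1}^{H_0}W_O^h\sum_{j=1}^n\operatorname{softmax}_j\big(\langle W_Q^hx_i,W_K^hx_j\rangle\big)W_V^hx_j,\qquad x_i\leftarrow x_i+W_2\,\sigma(W_1x_i+b).$$

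Here $\sigma$ is real-analytic, for example GELU, and the head dimension is any positive integer. As in [2], we omit normalization. The slide score is $F_\theta(z)=\frac1n\sum_i\langle c,x_i\rangle$, where $\theta$ lists all the weights, including $c$.

### 3.3 Sparse Transformers

A *sparsity pattern* consists of sets $\mathcal A_i^l\subseteq[n]$ with $i\in\mathcal A_i^l$, for $i\in[n]$ and $l\in[L]$. Its number of *connections* is $E=\sum_{l,i}|\mathcal A_i^l|$, so $E\ge nL$.

**Definition 1.** A *sparse network* of width $w\ge d$ starts from $h_i^0=(z_i,0)\in\mathbb R^w$ and computes

$$h_i^l=U_i^l\Big(h_i^{l-1},\ \sum_{j\in\mathcal A_i^l}M_{ij}^l(h_i^{l-1},h_j^{l-1})\Big),\qquad U_i^l,\ M_{ij}^l:\mathbb R^{2w}\to\mathbb R^w .$$

The output of patch $i$ is the last coordinate of $h_i^L$. The slide score is the output of patch $1$, so a final pooling step counts as a layer.

**Definition 2.** A *sparse transformer* with $H$ heads has the same form, with the sum replaced by $o_i=(o_i^1,\dots,o_i^H)\in\mathbb R^w$, where

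$$o_i^h=\sum_{j\in\mathcal A_i^l}\alpha_{ij}^h\,\mathsf v_j^h,\qquad \alpha_{ij}^h=\operatorname{softmax}_{j\in\mathcal A_i^l}\langle \mathsf q_i^h,\mathsf k_j^h\rangle .$$

The queries, keys and values $(\mathsf q_i,\mathsf k_i,\mathsf v_i)\in\mathbb R^{3w}$ are the image of $h_i^{l-1}$ under a further map.

All maps may differ between patches and between layers, so positional encodings are covered.

An *adaptive* network or transformer is a countable family of such models together with an arbitrary rule that picks one for each input. The members share $L$, $w$ and $H$, and each has at most $E$ connections. The rule is not charged for. This covers top-$k$ selection, hashing, and even an oracle that chooses the pattern after seeing the slide. For a randomized model, our results apply to every outcome of the randomness.

The Snuffy pattern [1] chooses a set of $\lambda$ global patches in each layer. These attend to all patches, and every other patch attends to them and to itself. Hence $E\le(2\lambda+1)nL$.

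## 4 Method

### 4.1 Counting Derivatives

Define $\mu_1$ and $\mu_3$ by the following table.

| | $\mu_1$ | $\mu_3$ |
|---|---|---|
| sparse network | $4w^2E$ | $18w^4E$ |
| sparse transformer | $HE+8w^2nL$ | $HE+21w^4nL$ |

**Lemma 1.** *Fix a pattern, the dimensions of the model, and $r\in\{1,3\}$. There is a polynomial map $\Psi$ on $\mathbb R^{\mu_r}$ with the following property. Take any model with this pattern and these dimensions, whose maps are Lipschitz if $r=1$ and $C^3$ if $r=3$. At every input where all intermediate quantities are differentiable, the list of partial derivatives of the outputs of orders $1,\dots,r$ lies in the image of $\Psi$. This includes almost every input. For a sparse network and $r=1$, the degree of $\Psi$ is at most $2L$.*

*Proof.* All intermediate quantities are locally Lipschitz in $z$, so the claim about almost every input follows from (F3).

Let $r=1$. Suppose that $g$ is Lipschitz and that both $u$ and $g\circ u$ are differentiable at $z$. If $Du(z)\xi=0$, then $u(z+t\xi)-u(z)=o(t)$, and therefore $D(g\circ u)(z)\xi=0$. So there is a matrix $J_g$ with

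$$D(g\circ u)(z)=J_g\,Du(z),$$

even if $g$ is not differentiable at $u(z)$.

A sparse network has $E+nL\le2E$ maps, and each matrix $J_g$ has $2w^2$ entries. Its Jacobian is a fixed polynomial in these entries, and each layer raises the degree by at most $2$.

In a transformer, suppressing the head index, we have

$$d\alpha_{ij}=\alpha_{ij}\Big(d\ell_{ij}-\sum_{m\in\mathcal A_i^l}\alpha_{im}\,d\ell_{im}\Big),\qquad \ell_{ij}=\langle\mathsf q_i,\mathsf k_j\rangle .\tag{2}$$

So the Jacobian is a fixed polynomial in the $HE$ weights $\alpha_{ij}^h$, the vectors $\mathsf q_i,\mathsf k_i,\mathsf v_i$, and the matrices $J_g$. The vectors and matrices contribute $3w+3w^2+2w^2\le8w^2$ numbers per patch and layer.

For $r=3$, apply the ordinary chain rule and (2) repeatedly. The matrices $J_g$ are replaced by all derivatives of $g$ of orders $1$ to $3$. A map $\mathbb R^{2w}\to\mathbb R^w$ has $w\big(\binom{2w+3}3-1\big)\le9w^4$ of these. A map $\mathbb R^w\to\mathbb R^{3w}$ has $3w\big(\binom{w+3}3-1\big)\le9w^4$. This gives the second column. ∎

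**Lemma 2.** *Let $F$ be real-analytic on a connected open set of bags. Suppose an adaptive model agrees with $F$ on a non-null set, and its maps are piecewise Lipschitz ($r=1$) or piecewise $C^3$ ($r=3$). Then, for one map $\Psi$ from Lemma 1, the derivatives of $F$ of orders $1,\dots,r$ lie in the image of $\Psi$ on a set of positive measure. Coordinates of $\Psi$ for unused outputs are ignored.*

*Proof.* There are countably many ways to choose a member of the family and one piece for each of its finitely many maps. For each choice, replace every map by the Lipschitz or $C^3$ map that agrees with it on the chosen piece. At each input, the adaptive model agrees with one of the resulting models.

Hence one such model $G$ equals $F$ on a non-null set. The set $\{G=F\}$ is relatively closed, so it is measurable and has positive measure. Applying (F3) $r$ times shows that the derivatives of $G$ and $F$ up to order $r$ agree almost everywhere on it. Now apply Lemma 1 to $G$. ∎

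### 4.2 Independence of Attention Scores

**Lemma 3.** *Let $a_1,\dots,a_T\in\mathbb R$ be linearly independent over $\mathbb Q$. The coordinates of all $q_i$ and $k_j$, together with the $Tn^2$ functions $e^{a_t\langle q_i,k_j\rangle}$, are algebraically independent over $\mathbb R$.*

*Proof.* A nontrivial relation would read $\sum_mP_m\,e^{f_m}\equiv0$. Here the $P_m$ are nonzero polynomials in $(q,k)$, and the $f_m$ are integer combinations of the forms $a_t\langle q_i,k_j\rangle$. The hypothesis on the $a_t$ makes the $f_m$ pairwise distinct.

Choose a point $y$ at which the values $f_m(y)$ are distinct and all $P_m(y)\ne0$. Along the ray $\tau y$ the relation becomes $\sum_mP_m(\tau y)e^{\tau^2f_m(y)}=0$. As $\tau\to\infty$, the term with the largest $f_m(y)$ dominates the others, which is a contradiction. ∎

## 5 The Depth of Exact Sparse Attention

### 5.1 One Dense Head

**Theorem 1.** *Suppose an adaptive model with piecewise Lipschitz maps outputs $\mathrm{Att}$ on a non-null set of bags. Then $\mu_1\ge n^2-n$. That is,*

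$$4w^2E\ge n^2-n\quad\text{for a sparse network,}\qquad HE+8w^2nL\ge n^2-n\quad\text{for a sparse transformer.}$$

*Proof.* Take $\Psi$ from Lemma 2, and let $\Psi_{ij}$ be its coordinate for the derivative of output $i$ with respect to $v_j$. Consider the $n^2$ polynomials

$$\widetilde\Psi_{ij}(y,\zeta)=\zeta_i\,\Psi_{ij}(y),\qquad y\in\mathbb R^{\mu_1},\ \zeta\in\mathbb R^n .$$

By (1), the matrix $(e^{\langle q_i,k_j\rangle})_{i,j}$ lies in the image of $\widetilde\Psi$ on a set of positive measure.

If $\mu_1+n<n^2$, then (F1) gives a nonzero polynomial $R$ that vanishes on this image. By (F2), $R\big((e^{\langle q_i,k_j\rangle})_{i,j}\big)\equiv0$. This contradicts Lemma 3. ∎

With at most $sn$ connections per layer, a sparse transformer therefore needs

$$L\ge\frac{n-1}{Hs+8w^2}.$$

For Snuffy this identifies the right order of depth.

**Corollary 1.** *A transformer with the Snuffy pattern and piecewise Lipschitz maps needs $L\ge(n-1)/(H(2\lambda+1)+8w^2)$ layers to output $\mathrm{Att}$ on a non-null set, however the global patches are chosen.*

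*Conversely, suppose each patch knows when it is global. With one head and $w=2D+2$, the pattern computes $\mathrm{Att}$ in $\lceil n/\lambda\rceil$ layers if the global sets cover $[n]$. If they are independent uniform $\lambda$-subsets, then $\lceil(n/\lambda)\ln(n/\eta)\rceil$ layers suffice with probability at least $1-\eta$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, a global patch attends to all patches, so it obtains its own coordinate of $\mathrm{Att}$ and stores it. With random sets, some patch is never global with probability at most $n(1-\lambda/n)^L$. ∎

The dependence on the width is also correct.

**Proposition 1.** *Fix $D$. If $b$ is a power of two and $b^2$ divides $n$, a sparse network with smooth maps and width $O(b)$ computes $\mathrm{Att}$ with $E\le2n(n/b^2+2\log_2b)$ connections.*

*Proof.* See Supplementary Material S1. ∎

Some regularity is necessary in Theorem 1. With arbitrary maps, the patches could write their inputs into disjoint digits of one real number, and two layers with $O(n)$ connections would compute any function.

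### 5.2 Deep Classifiers

A slide classifier outputs a single number, and a deep model might share work between its layers. Neither fact helps.

**Theorem 2.** *Let $d\ge3$ and $T=L_0H_0$. For Lebesgue-almost every weight vector $\theta$, the following holds for all $n\ge T+2$. If an adaptive model with piecewise $C^3$ maps has slide score $F_\theta$ on a non-null set of bags, then*

$$\mu_3\ge Tn(n-T-1).$$

*In particular, a sparse transformer with at most $sn$ connections per layer needs $L\ge T(n-T-1)/(Hs+21w^4)$.*

*Proof.* See Supplementary Material S2. ∎

When $T=o(n)$ and $w^4=o(s)$, this reads

$$L\cdot H\cdot sn\ \ge\ (1-o(1))\,L_0\cdot H_0\cdot n^2 .$$

The left side is the sparse model's budget of attention scores. The right side is, to leading order, the number of scores in the dense model.

### 5.3 Constant Error

A feed-forward layer can amplify a small attention error into a large one. Let $z_i=(q_i,k_i,v_i,u_i)\in[-1,1]^4$, and set

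$$Y^\beta(z)_i=\operatorname{clip}\big(\beta\,(\mathrm{Att}(q,k,v)_i-u_i)\big),$$

where clip truncates to $[-1,1]$. This is one dense head followed by two ReLU neurons.

**Theorem 3.** *Fix $n,L,w,H,E$ with $HE+8w^2nL<n^2-n$, and fix any $N$. There is a $\beta>0$ with the following property. Let $G$ be any non-adaptive sparse transformer with these parameters, whose maps are ReLU networks with at most $N$ neurons and arbitrary real weights. Then*

$$\sup_{z\in[-1,1]^{4n}}\|G(z)-Y^\beta(z)\|_\infty\ge\tfrac12 .$$

*Proof.* See Supplementary Material S3. ∎

The theorem covers each outcome of a random pattern that is drawn independently of the input. Adaptive models are excluded, because an uncharged selection rule could encode an approximate answer. The value of $\beta$ depends on $N$ and on the other parameters, and is not explicit.

### 5.4 Other Kernels

Let $K$ be positive and real-analytic on a product of two connected open sets. A kernel has *finite rank* if it is a finite sum $\sum_ca_c(q)b_c(k)$ with analytic factors. We call $K$ *rational* if $QK=P$ for finite-rank kernels $P$ and $Q\not\equiv0$.

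**Theorem 4.**

*(a) If $K$ is not rational and $n\ge2$, then every adaptive sparse network with piecewise Lipschitz maps that outputs $\mathrm{Att}_K$ on a non-null set satisfies*

$$w^2E\ge\frac{n^2}{25\log_2n}.$$

*(b) If $K$ is rational, there are constants $w$ and $\delta>0$ with the following property. For every $n$, a non-adaptive sparse network of width $w$ with piecewise $C^3$ maps computes $\mathrm{Att}_K$ almost everywhere. It has $O(n^{1-\delta})$ layers and at most $3n$ connections per layer.*

*Proof.* See Supplementary Material S4. ∎

Linear attention is the case $Q=1$. The Cauchy kernel $1/(1+\|q-k\|^2)$ is also rational.

By Theorems 1 and 4(b), the softmax kernel is not rational. Rational kernels are closed under field operations, and under multiplication by analytic functions of $q$ alone or of $k$ alone. Hence the sigmoid and Gaussian kernels are not rational either.

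## 6 Conclusion and Discussion

For narrow models with piecewise regular maps, no sparsity pattern recovers dense softmax attention exactly with subquadratically many connections. Snuffy's depth scale $n/\lambda$ is thus unavoidable for this task, and it is optimal among patterns of the same density. Among positive analytic kernels, only the rational ones allow a polynomial saving.

The main limitation is precision. Theorems 1, 2 and 4 concern exact real arithmetic, and Theorem 3 reaches constant error through a large weight. We prove no quadratic bound for moderate weights at moderate accuracy, where fast approximations can exist [9]. At current WSI sizes the width terms also dominate our bounds. Explicit error bounds, the logarithm in Theorem 4(a), and the best exponent in Theorem 4(b) remain open.

## References

1. H. Jafarinia, A. Alipanah, D. Hamdi, S. Razavi, N. Mirzaie, M. H. Rohban. Snuffy: Efficient whole slide image classifier. ECCV, 2024. arXiv:2408.08258.
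2. C. Yun et al. $O(n)$ connections are expressive enough: Universal approximability of sparse transformers. NeurIPS, 2020.
3. M. Zaheer et al. Big Bird: Transformers for longer sequences. NeurIPS, 2020.
4. J. Cheng, T. Lin, Z. Shen, Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. NeurIPS, 2025.
5. C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
6. X. Ye, X. He, C. Liao, C. Wu, P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763.
7. Y. Ding. Average-case lower bounds for sparse-attention LLMs. arXiv:2611.39147.
8. F. Duman Keles, P. M. Wijewardena, C. Hegde. On the computational complexity of self-attention. ALT, 2023.
9. J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
10. L. Haverbeck et al. Efficiently approximating attention is hard. arXiv:2609.37261.
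11. J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS, 2020.
12. B. Saha, Y. Xu, C. Ye, H. Yu. On the computational hardness of transformers. arXiv:2603.11332.
13. Transformers are hard for machines, not only for circuits. arXiv:2612.33089.
14. H. Abelson. Lower bounds on information transfer in distributed computations. J. ACM, 1980.
15. P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory.* Springer, 1997.
16. V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. Computational Complexity, 1997.
17. S. V. Lokam. Complexity lower bounds using linear algebra. Foundations and Trends in Theoretical Computer Science, 2009.
18. D. Coppersmith. Rapid multiplication of rectangular matrices. SIAM J. Computing, 1982.
19. R. Williams. Faster all-pairs shortest paths via circuit complexity. STOC, 2014.
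20. L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.
21. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. AMS, 1996.
22. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

# Supplementary Material

## S1 Proof of Proposition 1

Divide the patches into $n/b$ blocks of size $b$. In $\log_2b$ layers of pairwise exchanges along a hypercube, every patch obtains all the inputs of its block.

The $b$ patches of a block then divide the $n/b$ key blocks equally among themselves. In each of the next $n/b^2$ layers, a patch reads one of its key blocks from a member of that block. It adds the contribution of these keys to the numerators and denominators of all $b$ queries in its own block.

Another $\log_2b$ layers of exchanges add up the partial sums within each block, and each patch performs its division. Every patch has at most two connections per layer and stores $O(b)$ numbers. ∎

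## S2 Proof of Theorem 2

Fix $n\ge T+2$, and call the first three coordinates of $z_i$ $q_i$, $k_i$ and $v_i$. For a smooth function $F$ of the bag, let $\mathcal D(F)$ be the list of the $Tn(n-T-1)$ derivatives

$$\frac{\partial^3F}{\partial q_i\,\partial k_m\,\partial v_j},\qquad i\in[n],\quad m\in[T],\quad T<j<n .$$

We show that the functions in $\mathcal D(F_\theta)$ are algebraically independent for almost every $\theta$. This implies the theorem. Indeed, if $\mu_3<Tn(n-T-1)$, then Lemma 2, (F1) and (F2) give a nonzero polynomial relation among them. A countable union of null sets handles all $n$ at once.

**Step 1: a sum of heads.** Choose $a_1,\dots,a_T$ linearly independent over $\mathbb Q$, and set

$$p_{ij}^t=\frac{e^{a_tq_ik_j}}{\sum_{j'}e^{a_tq_ik_{j'}}},\qquad \kappa_i^t=\sum_jp_{ij}^tk_j,\qquad \Gamma=\sum_{t,i,j}p_{ij}^tv_j .$$

For $m\ne j$ we have $\partial p_{ij}^t/\partial k_m=-a_tq_ip_{ij}^tp_{im}^t$. Also $\partial p_{ij}^t/\partial q_i=a_tp_{ij}^t(k_j-\kappa_i^t)$. Hence

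$$\frac{\partial^3\Gamma}{\partial q_i\,\partial k_m\,\partial v_j}=-\sum_ta_t\,p_{ij}^t\,p_{im}^t\Big(1+a_tq_i(k_j+k_m-2\kappa_i^t)\Big).\tag{3}$$

Suppose a polynomial $R$ vanishes identically on $\mathcal D(\Gamma)$. The right side of (3) is a rational function of $q$, $k$ and the exponentials. By Lemma 3, the relation remains true when the exponentials are replaced by independent positive variables.

We may then set $q=0$ and let each $(p_{ij}^t)_{j\in[n]}$ be an arbitrary positive probability vector, independently for each pair $(i,t)$. So $R$ vanishes on all arrays of the form

$$\Big(-\sum_ta_t\,p_{ij}^t\,p_{im}^t\Big)_{i,m,j}.\tag{4}$$

For each $i$, fix an invertible matrix $(p_{im}^t)_{m,t\in[T]}$ with positive entries and $\sum_{m\le T}p_{im}^t<1/2$. Let the entries $p_{ij}^t$ with $T<j<n$ range freely over $(0,1/(2n))$. The last entry $p_{in}^t$ absorbs the normalization.

For each pair $(i,j)$, the expression (4) is an invertible linear map from $(p_{ij}^t)_t$ to the $T$ entries indexed by $m$. So the arrays (4) fill an open set, and $R=0$. Thus the functions in $\mathcal D(\Gamma)$ are algebraically independent.

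**Step 2: a deep network close to this sum.** Number the heads of all layers by $t\in[T]$. Define weights $\theta(\tau)$ as follows.

- Head $t$ has logit $a_t$ times the product of the first coordinate of $x_i$ and the second coordinate of $x_j$.
- It reads the third coordinate as its value, and adds $\tau$ times its output to the third coordinate.
- Every $W_2$ is zero, and $c$ selects the third coordinate.

At $\tau=0$ every layer is the identity. Therefore

$$nF_{\theta(\tau)}=\sum_iv_i+\tau\,\Gamma+O(\tau^2).$$

The left side is jointly analytic in $\tau$ and $z$. So $(n/\tau)\,\mathcal D(F_{\theta(\tau)})\to\mathcal D(\Gamma)$ pointwise as $\tau\to0$.

**Step 3: almost all weights.** Fix a degree bound, and let $m_1,\dots,m_S$ be all monomials up to that degree in $Tn(n-T-1)$ variables. By Step 1, the functions $m_a(\mathcal D(\Gamma))$ are linearly independent. So there are bags $z^1,\dots,z^S$ with

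$$\det\big[m_a(\mathcal D(\Gamma)(z^b))\big]_{a,b}\ne0 .$$

Let $\Delta(\theta)$ be the same determinant with $F_\theta$ in place of $\Gamma$. Rescaling $\mathcal D$ by $n/\tau$ multiplies each row by a nonzero constant. Hence Step 2 gives $\Delta(\theta(\tau))\ne0$ for small $\tau\ne0$.

Since $\Delta$ is analytic in $\theta$, it is nonzero almost everywhere by (F2). Wherever it is nonzero, $\mathcal D(F_\theta)$ satisfies no polynomial relation of the given degree. Taking the union over all degree bounds completes the proof. ∎

## S3 Proof of Theorem 3

Call a set or function *definable* if it is first-order definable over the real field with the exponential function. This structure is o-minimal [21]. We use three consequences [22].

- Definable sets are measurable.
- Definable functions on open sets are differentiable almost everywhere.
- For a definable family of functions of one variable there is a constant $C$ such that each member is continuous and monotone on each of at most $C$ intervals. These intervals cover its domain up to finitely many points.

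Suppose the theorem fails. Then for every integer $\beta\ge2$ there is a sparse transformer $G_\beta$ with error less than $1/2$. There are finitely many patterns and architectures, so we may pass to a subsequence on which both are fixed. The $G_\beta$ then belong to one definable family, parametrized by the weights.

Write $x=(q,k,v)\in\Omega=(-\frac12,\frac12)^{3n}$, and regard $G_\beta$ as a function of $(x,u)$.

**Step 1: a level set near the graph of attention.** Consider the box

$$B_x=\mathrm{Att}(x)+[-1/\beta,1/\beta]^n\subset[-1,1]^n .$$

On the face where $u_i$ is smallest, the $i$th coordinate of $G_\beta(x,u)$ exceeds $1/2$. On the opposite face it is below $-1/2$. By the Poincaré–Miranda theorem, $G_\beta(x,\cdot)$ takes every value $c\in[-\frac12,\frac12]^n$ on $B_x$.

Call $(x,u)$ *bad* if some intermediate quantity of $G_\beta$ is not differentiable there, or if $\det\partial_uG_\beta=0$ there. For almost every $x$, the bad points of the first kind form a null set of $u$. The map $G_\beta(x,\cdot)$ is locally Lipschitz. So it sends this null set to a null set, and by the area formula [20] it does the same to the bad points of the second kind.

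The set of pairs $(x,c)$ such that $G_\beta(x,u)=c$ at some bad point is definable. By Fubini's theorem it is null. We can therefore fix $c\in[-\frac12,\frac12]^n$ such that, for almost every $x$, no solution of $G_\beta(x,u)=c$ is bad.

Let $u_\beta(x)$ be the lexicographically least solution in the compact box $B_x$. The functions $u_\beta$ lie in one definable family, and

$$\|u_\beta(x)-\mathrm{Att}(x)\|_\infty\le1/\beta .$$

**Step 2: a polynomial relation.** Differentiating $G_\beta(x,u_\beta(x))=c$ gives, almost everywhere,

$$\partial_vu_\beta=-(\partial_uG_\beta)^{-1}\,\partial_vG_\beta .$$

By Lemma 1, both matrices on the right are fixed polynomials in the same $\mu_1$ numbers. Hence $\operatorname{diag}(Z_1,\dots,Z_n)\,\partial_vu_\beta$ lies in the image of a fixed rational map of $\mu_1+n<n^2$ variables. By (F1), there is a nonzero polynomial $R$, independent of $\beta$, such that

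$$R\big(\operatorname{diag}(Z)\,\partial_vu_\beta\big)=0\quad\text{almost everywhere on }\Omega .\tag{5}$$

**Step 3: the limit.** Restrict a coordinate of $u_\beta-\mathrm{Att}$ to a line parallel to a $v_j$-axis. It is monotone on each of at most $C$ intervals, where $C$ depends on neither $\beta$ nor the line. It is also bounded by $1/\beta$ in absolute value. So the integral of the absolute value of its derivative along the line is at most $2C/\beta$.

It follows that $\partial_vu_\beta\to\partial_v\mathrm{Att}$ in $L^1(\Omega)$, and almost everywhere along a subsequence. By (1) and (5), $R\big((e^{q_ik_j})_{i,j}\big)=0$ almost everywhere on $\Omega$. This contradicts (F2) and Lemma 3. ∎

## S4 Proof of Theorem 4

### Non-rational kernels

**Lemma 4.** *If $K$ is not rational, then no nonzero multilinear polynomial vanishes identically on the $n^2$ functions $K_{ij}=K(q_i,k_j)$.*

*Proof.* Suppose one does, and let $R$ be such a polynomial of least degree. It is not constant, so for some $(i,j)$ we can write $R=X_{ij}R_1+R_0$. Here $R_1\ne0$, and neither $R_0$ nor $R_1$ involves $X_{ij}$.

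By minimality, $R_1$ does not vanish identically on the kernel values. Fix all $q_{i'}$ with $i'\ne i$ and all $k_{j'}$ with $j'\ne j$, in such a way that $R_1$ remains a nonzero function of $(q_i,k_j)$.

Every entry other than $K_{ij}$ is now a constant, a function of $q_i$ alone, or a function of $k_j$ alone. So $R_0$ and $R_1$ have become finite-rank kernels in $(q_i,k_j)$, and $R_1K=-R_0$. This says that $K$ is rational, a contradiction. ∎

*Proof of (a).* If $L>n$, then $E\ge nL>n^2$ and we are done. So assume $L\le n$.

As in Theorem 1, the matrix $(K_{ij})$ lies in the image of a polynomial map $\widetilde\Psi$ on a set of positive measure. This map has $\nu=4w^2E+n\le5w^2E$ variables and degree at most $2L+1\le3n$.

There are $2^{n^2}$ multilinear monomials in the coordinates of $\widetilde\Psi$, each of degree at most $3n^3$ in the $\nu$ variables. They are linearly independent, since by (F2) a linear relation among them would contradict Lemma 4. Therefore

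$$2^{n^2}\le(3n^3+1)^{\nu}\le(4n^3)^{5w^2E}.$$

Taking logarithms and using $2+3\log_2n\le5\log_2n$ gives the claim. ∎

### Rational kernels

We use Coppersmith's theorem [18] in the following form. For every $\varepsilon>0$, an $N\times N^{1/6}$ matrix can be multiplied by an $N^{1/6}\times N$ matrix with an arithmetic circuit of size $O(N^{2+\varepsilon})$ and depth $O(\log N)$. The depth bound comes from applying one fixed bilinear algorithm recursively.

*Proof of (b).* Write $Q(q,k)=\langle a(q),b(k)\rangle$ with $a,b\in\mathbb R^\rho$. By (F2), all the values $Q(q_i,k_j)$ are nonzero for almost every bag.

Expand $P$ into its finitely many product terms. It then suffices to compute a constant number of sums of the form

$$S_i=\sum_{j=1}^n\frac{y_j}{\langle a_i,b_j\rangle},\qquad i\in[n],$$

where patch $j$ can compute $a_j=a(q_j)$, $b_j=b(k_j)$ and $y_j$ by itself. The numerators and denominators of $\mathrm{Att}_K$ are patch-wise combinations of these sums.

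We may assume that $n$ is large, since for bounded $n$ the patches can read one another in turn. Set

$$g+1=\lfloor n^{1/(18\rho)}\rfloor,\qquad N=(g+1)^{6\rho}\le n^{1/3},\qquad \varepsilon=\frac1{12\rho}.$$

**A circuit for one block.** Consider at most $N$ queries and at most $N$ groups of at most $g$ keys each. For a group $J$, write

$$\sum_{j\in J}\frac{y_j}{\langle a,b_j\rangle}=\frac{A_J(a)}{B_J(a)},\qquad B_J(a)=\prod_{j\in J}\langle a,b_j\rangle .$$

Both polynomials have degree at most $g$ in $\rho$ variables. So each has at most $(g+1)^\rho=N^{1/6}$ coefficients. The block is processed in four stages.

1. Compute the coefficients by adding the fractions along a balanced tree. This takes $O(gN^{1/3})=O(N^{1/2})$ operations per group, in depth $O(\log^2n)$.
2. Compute the $N^{1/6}$ monomials at each query, with $O(N^{1/6})$ operations per query.
3. Evaluate every $A_J$ and $B_J$ at every query by two rectangular matrix products.
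4. Divide, and sum over the groups, with $O(N^2)$ operations.

The resulting circuit has fan-in two, size $\Sigma=O(N^{2+\varepsilon})$ and depth $O(\log^2n)$. For large $n$ we have $\Sigma\le n$.

**Running the circuits in a sparse network.** All pairs $(i,j)$ are partitioned into $O(n^2/(N^2g))$ such blocks. Process $\lfloor n/\Sigma\rfloor$ blocks at a time, and assign each of their gates to a different patch. A patch stores its own data, its running sums and the value of its gate, so the width is constant.

One layer evaluates all gates of a given depth. Each patch reads at most two operands, so the layer has at most $3n$ connections, including self-connections. One further layer adds the block outputs to the running sums of their queries. There are at most $n$ such outputs, so this layer has at most $2n$ connections.

Since $N^\varepsilon=\sqrt{g+1}$, the total number of layers is

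$$O\Big(\frac{n^2}{N^2g}\cdot\frac{\Sigma}{n}\cdot\log^2n\Big)=O\Big(\frac{n\log^2n}{\sqrt g}\Big)=O\big(n^{1-1/(40\rho)}\big).$$

All maps used are analytic features or arithmetic operations. Extended by zero where they are undefined, they are piecewise $C^3$. This proves (b) with $\delta=1/(40\rho)$. ∎
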